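\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Simpler Analysis for Dynamic Regret of\\
Online Multiple Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

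\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the best-of-three-worlds
theorem of \citet{ZZ21}. The theorem says that on strongly convex and smooth
functions, Online Multiple Gradient Descent (OMGD) has dynamic regret
$\cO(\min\{\cP_T,\cS_T,\cV_T\})$, the minimum of path-length, squared
path-length and function variation. The existing proof rests on two linear
convergence lemmas, one for function values and one for distances. We use
neither. The elementary $1/K$ rate for convex functions, placed between two
applications of quadratic growth, yields all three bounds. The assumptions,
the algorithm and its parameters are unchanged, and no constant is worsened.
\end{abstract}

\section{Introduction}

In online convex optimization, a learner picks a decision $\x_t$ from a
nonempty closed convex set $\X\subseteq\R^n$ in each round $t=1,\ldots,T$, and
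then pays $f_t(\x_t)$ for a convex function $f_t$. Static regret compares the
total payment with that of one fixed decision. In a changing environment every
fixed decision may be poor, and a more informative measure is the
\emph{dynamic regret}
\[
  R_T=\sum_{t=1}^T\big(f_t(\x_t)-f_t(\x_t^*)\big),
\]
where $\x_t^*$ minimizes $f_t$ over $\X$. No learner can keep $R_T$ sublinear
on all sequences, so guarantees are expressed through the amount of change.
Three measures are common ($\norm{\cdot}$ is the Euclidean norm).
\begin{itemize}
\item Path-length \citep{Zin03}:
  $\cP_T=\sum_{t=2}^T\norm{\x_t^*-\x_{t-1}^*}$.
\item Squared path-length \citep{ZYYJZ17}:
  $\cS_T=\sum_{t=2}^T\norm{\x_t^*-\x_{t-1}^*}^2$.
\item Function variation \citep{BGZ15}:
  $\cV_T=\sum_{t=2}^T\sup_{\x\in\X}|f_t(\x)-f_{t-1}(\x)|$.
\end{itemize}

For strongly convex and smooth functions, \citet{MSJR16} obtain $\cO(\cP_T)$
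dynamic regret with one gradient step per round. \citet{ZYYJZ17} introduce
Online Multiple Gradient Descent (OMGD), which takes a constant number $K$ of
steps per round, and obtain $\cO(\min\{\cP_T,\cS_T\})$ when the gradients at
the minimizers are small. \citet{ZZ21} add a function variation bound for the
same algorithm and conclude that
\begin{equation}\label{eq:three}
  R_T=\cO\big(\min\{\cP_T,\cS_T,\cV_T\}\big).
\end{equation}
Related bounds are due to \citet{CS21}, whose number of inner steps grows
logarithmically with $t$, and to \citet{WZS23}, who treat a Frank--Wolfe
variant under the assumption of interior minimizers.

In this paper, we simplify the proof of~\eqref{eq:three}. The existing argument
analyzes the inner loop twice, once to contract the distance to the minimizer
and once to contract the function gap. We analyze it once, using only convexity
and smoothness, and get
\begin{equation}\label{eq:rate}
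  f_t(\x_{t+1})-f_t(\x_t^*)\le\frac{L}{2K}\norm{\x_t-\x_t^*}^2,
\end{equation}
where $L$ is the smoothness constant. This bounds a gap by a squared distance,
and strong convexity bounds a squared distance by a gap. Composing the two
bounds in one order contracts the distance, and composing them in the other
order contracts the gap.

The tools are classical. Inequality~\eqref{eq:rate}, with the proof we give, is
the standard rate of projected gradient descent
\citep[Lemma~2.3 and Theorem~3.1]{BT09}. Combining a sublinear rate with
quadratic growth is the restart argument of offline optimization
\citep{Nes13,NNG19}. The closest version is that of
\citet[Corollary~2]{FQ17}, who derive both contractions in this way for
accelerated methods on a fixed objective. \citet{KMT26} use the sublinear rate
to track time-varying objectives without strong convexity. Our contribution is
to treat each round of OMGD as one restart period, which makes both linear
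convergence lemmas unnecessary. The summations over rounds follow
\citet{MSJR16}, \citet{ZYYJZ17} and \citet{ZZ21}, and are included in full.

\section{Algorithm: Online Multiple Gradient Descent}

OMGD \citep{ZYYJZ17} has two parameters, a step size $\eta$ and a number $K$ of
inner iterations. Its first decision $\x_1\in\X$ is arbitrary. After playing
$\x_t$ and observing $f_t$, it computes
\[
  \z_t^1=\x_t,\qquad
  \z_t^{k+1}=\Pi_\X\big[\z_t^k-\eta\nabla f_t(\z_t^k)\big]
  \quad(k=1,\ldots,K),\qquad
  \x_{t+1}=\z_t^{K+1}.
\]
Here $\Pi_\X$ is the Euclidean projection, characterized by
$\inner{\y-\Pi_\X[\y]}{\x-\Pi_\X[\y]}\le0$ for all $\x\in\X$.

\section{Dynamic Regret Analysis}

Section~\ref{sec:main} states and proves the theorem, and
Section~\ref{sec:comparison} compares the proof with earlier ones. The
hypotheses are those of \citet{ZZ21}.

\begin{assumption}\label{ass}
Every $f_t$ is $\lambda$-strongly convex and $L$-smooth over $\X$, with
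$0<\lambda\le L$. That is,
\[
  \frac{\lambda}{2}\norm{\y-\x}^2
  \le f_t(\y)-f_t(\x)-\inner{\nabla f_t(\x)}{\y-\x}
  \le\frac{L}{2}\norm{\y-\x}^2
  \qquad\text{for all }\x,\y\in\X.
\]
In addition, $\norm{\nabla f_t(\x)}\le G$ on $\X$.
\end{assumption}

\subsection{Function Variation and (Squared) Path-length Bounds}
\label{sec:main}

The following statement contains Theorem~2 of \citet{ZZ21}, including the two
bounds that it imports from \citet{ZYYJZ17}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and run OMGD with $\eta=1/L$ and any integer
$K\ge4L/\lambda$. Then, for every $\alpha>0$,
\begin{align}
  R_T&\le2\cV_T+2\big(f_1(\x_1)-f_T(\x_{T+1})\big),\label{eq:V}\\
  R_T&\le2G\cP_T+2G\norm{\x_1-\x_1^*},\label{eq:P}\\
  R_T&\le\frac{1}{2\alpha}\sum_{t=1}^T\norm{\nabla f_t(\x_t^*)}^2
        +2(L+\alpha)\cS_T+(L+\alpha)\norm{\x_1-\x_1^*}^2.\label{eq:S}
\end{align}
Hence \eqref{eq:three} holds whenever
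$\sum_{t=1}^T\norm{\nabla f_t(\x_t^*)}^2=\cO(\cS_T)$. If each $\x_t^*$ lies in
the relative interior of $\X$ or satisfies $\nabla f_t(\x_t^*)=0$, then
\eqref{eq:S} sharpens to $R_T\le2L\cS_T+L\norm{\x_1-\x_1^*}^2$.
\end{theorem}

\begin{remark}
The choice $K=\lceil\frac{4(L+\lambda)}{\lambda}\ln4\rceil$ of \citet{ZZ21}
exceeds $4L/\lambda$, so it is covered. As in their statement, the $\cO$
in~\eqref{eq:three} hides $G$, $L$ and the boundary terms displayed
in~\eqref{eq:V}--\eqref{eq:S}.
\end{remark}

All three bounds come from one chain of inequalities.

\begin{lemma}\label{lem:chain}
In the setting of Theorem~\ref{thm:main}, every round $t$ satisfies
\begin{equation}\label{eq:chain}
  \frac{\lambda}{2}\norm{\x_{t+1}-\x_t^*}^2
  \;\le\;f_t(\x_{t+1})-f_t(\x_t^*)
  \;\le\;\frac{\lambda}{8}\norm{\x_t-\x_t^*}^2
  \;\le\;\frac14\big(f_t(\x_t)-f_t(\x_t^*)\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
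For $\x\in\X$, optimality of $\x_t^*$ gives
$\inner{\nabla f_t(\x_t^*)}{\x-\x_t^*}\ge0$. Strong convexity then gives the
quadratic growth $f_t(\x)-f_t(\x_t^*)\ge\frac{\lambda}{2}\norm{\x-\x_t^*}^2$,
which proves the two outer inequalities.

For the middle one, let $\bu,\x\in\X$ and
$\bv=\Pi_\X[\bu-\frac1L\nabla f_t(\bu)]$. Then
\begin{align*}
  f_t(\bv)-f_t(\x)
  &\le\inner{\nabla f_t(\bu)}{\bv-\x}+\tfrac L2\norm{\bu-\bv}^2
     &&\text{(smoothness and convexity at $\bu$)}\\
  &\le L\inner{\bu-\bv}{\bv-\x}+\tfrac L2\norm{\bu-\bv}^2
     &&\text{(projection)}\\
  &=\tfrac L2\norm{\bu-\x}^2-\tfrac L2\norm{\bv-\x}^2.
\end{align*}
With $\x=\bu$, this shows that no inner step increases $f_t$. With
$\x=\x_t^*$, it telescopes along the inner loop. Therefore
\[
  K\big(f_t(\x_{t+1})-f_t(\x_t^*)\big)
  \le\sum_{k=1}^K\big(f_t(\z_t^{k+1})-f_t(\x_t^*)\big)
  \le\frac L2\norm{\x_t-\x_t^*}^2.
\]
This is~\eqref{eq:rate}, and $L/(2K)\le\lambda/8$.
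\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Function variation.} By the second and fourth terms of~\eqref{eq:chain},
the move from $\x_t$ to $\x_{t+1}$ removes at least three quarters of the gap
$f_t(\x_t)-f_t(\x_t^*)$. Thus
\[
  \frac34R_T\le\sum_{t=1}^T\big(f_t(\x_t)-f_t(\x_{t+1})\big)
  =f_1(\x_1)-f_T(\x_{T+1})+\sum_{t=2}^T\big(f_t(\x_t)-f_{t-1}(\x_t)\big).
\]
The last sum is at most $\cV_T$, and $R_T\ge0$, so \eqref{eq:V} follows.

\emph{(Squared) path-length.} Write $d_t=\norm{\x_t-\x_t^*}$ and
$m_t=\norm{\x_t^*-\x_{t-1}^*}$. For $t\ge2$, the first and third terms
of~\eqref{eq:chain} give $\norm{\x_t-\x_{t-1}^*}\le\frac12d_{t-1}$. Hence
\begin{equation}\label{eq:recursion}
  d_t\le\tfrac12d_{t-1}+m_t,
  \qquad\text{and so}\qquad
  d_t^2\le\tfrac12d_{t-1}^2+2m_t^2.
\end{equation}
Summing over $t=2,\ldots,T$ and rearranging, we get
\[
  \sum_{t=1}^Td_t\le2d_1+2\cP_T,
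  \qquad
  \sum_{t=1}^Td_t^2\le2d_1^2+4\cS_T.
\]
The first estimate gives~\eqref{eq:P}, since $f_t(\x_t)-f_t(\x_t^*)\le Gd_t$ by
convexity. The second gives~\eqref{eq:S}, since by smoothness and Young's
inequality
\[
  f_t(\x_t)-f_t(\x_t^*)
  \le\inner{\nabla f_t(\x_t^*)}{\x_t-\x_t^*}+\frac L2d_t^2
  \le\frac{1}{2\alpha}\norm{\nabla f_t(\x_t^*)}^2+\frac{L+\alpha}{2}d_t^2.
\]
Taking $\alpha=1$ yields~\eqref{eq:three}. If $\x_t^*$ is in the relative
interior or has zero gradient, the inner product vanishes, and summing
$\frac L2d_t^2$ gives the sharpened bound.
\end{proof}

\subsection{Comparisons with Previous Proofs}\label{sec:comparison}

The only earlier proof of the full statement that we know has two parts.
\begin{itemize}
\item For \eqref{eq:P} and \eqref{eq:S}, \citet{ZYYJZ17} show that each inner
step multiplies the squared distance by at most $1-2\lambda/(L+\lambda)$. They
start from a strongly convex form of the one-step inequality in the proof of
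Lemma~\ref{lem:chain}, and eliminate the function gap by quadratic growth.
\item For \eqref{eq:V}, \citet{ZZ21} follow \citet{Nes13} and show that each
inner step multiplies the gap by at most $1/2$ if $3\lambda\ge2L$, and by at
most $1-\lambda/(4(L-\lambda))$ otherwise. They restrict a quadratic model to
a segment, optimize along the segment, and distinguish two cases.
\end{itemize}
Each factor is then raised to the power $K$ and estimated by an exponential.

Our proof needs only the starting ingredients of the first part. The gap that
is eliminated there is the very quantity that the second part controls, so we
keep it and sum. The second lemma disappears, together with its auxiliary
optimization and case distinction. So do both per-step factors and both
exponential estimates.

Two other shortcuts achieve less. One can replace the second lemma by a cleaner
linear rate for function values, as in \citet{KNS16}, but a separate
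contraction for distances is then still needed. One can also deduce the
distance contraction from the gap contraction. At interior minimizers this
works once the gap has shrunk by a factor $\lambda/(4L)$, which is the accuracy
used by \citet{WZS23} for their method. For OMGD that route takes on the order
of $(L/\lambda)\ln(L/\lambda)$ inner steps, more than the theorem allows. The
chain~\eqref{eq:chain} needs neither the logarithm nor interior minimizers.

\section{Discussion}

Smoothness and the algorithm enter~\eqref{eq:chain} only through its middle
inequality, and strong convexity only through the outer ones. Each can
therefore be varied separately. Nothing in this section is needed for
Theorem~\ref{thm:main}.

\subsection{Fewer Gradient Queries}

Any update with $\x_{t+1}\in\X$ that satisfies the middle inequality
of~\eqref{eq:chain} enjoys all conclusions of Theorem~\ref{thm:main}. Suppose,
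in addition to Assumption~\ref{ass}, that each $f_t$ is convex with
$L$-Lipschitz gradient on all of $\R^n$. Let $\x_{t+1}$ be the result of $K$
steps of FISTA for minimizing $f_t$ over $\X$, with step size $1/L$ and initial
point $\x_t$. By \citet[Theorem~4.4]{BT09},
\[
  f_t(\x_{t+1})-f_t(\x_t^*)\le\frac{2L}{(K+1)^2}\norm{\x_t-\x_t^*}^2.
\]
So $K=\lceil4\sqrt{L/\lambda}\,\rceil$ gradient queries per round
give~\eqref{eq:V}--\eqref{eq:S}. Under this additional assumption, acceleration
does reduce $K$, a possibility raised by \citet{ZYYJZ17}.

\subsection{Extensions to Functions with Quadratic Growth}

\citet{ZZ21} suggest that strong convexity could be relaxed. Our proof shows
that quadratic growth, also called semi-strong convexity, is enough. Minimizers
need no longer be unique, so let $\X_t^*$ denote the set of minimizers of $f_t$
over $\X$, assumed nonempty.

\begin{theorem}\label{thm:growth}
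In Assumption~\ref{ass}, replace strong convexity by convexity together with
\begin{equation}\label{eq:growth}
  f_t(\x)-\min_{\X}f_t\ge\frac{\lambda}{2}\dist(\x,\X_t^*)^2
  \qquad\text{for all }\x\in\X.
\end{equation}
Then OMGD with $\eta=1/L$ and $K\ge4L/\lambda$
satisfies~\eqref{eq:V}--\eqref{eq:S}, where now $\x_t^*=\Pi_{\X_t^*}[\x_t]$,
$\cP_T=\sum_{t=2}^Tm_t$ and $\cS_T=\sum_{t=2}^Tm_t^2$, with
$m_t=\sup_{\y\in\X_{t-1}^*}\dist(\y,\X_t^*)$.
\end{theorem}

\citet{ZYYJZ17} already prove (squared) path-length bounds
under~\eqref{eq:growth}, with a slightly different definition of $m_t$.
Theorem~\ref{thm:growth} adds the function variation bound. Its proof is given
in Appendix~\ref{app}.

\section{Conclusion}

We have reproved the $\cO(\min\{\cP_T,\cS_T,\cV_T\})$ dynamic regret bound of
\citet{ZZ21} for OMGD, with its explicit constants and without any linear
convergence lemma. One chain of four terms describes a round. Its second and
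fourth terms give the function variation bound, and its first and third terms
give the two path-length bounds. The same chain covers accelerated inner loops
and functions with quadratic growth.

\appendix
\section{Proof of Theorem~\ref{thm:growth}}\label{app}

\begin{proof}
Each $\X_t^*$ is closed and convex, so $\x_t^*$ is well defined and
$d_t=\norm{\x_t-\x_t^*}=\dist(\x_t,\X_t^*)$. The middle inequality
of~\eqref{eq:chain} used only convexity and smoothness, and it holds for any
minimizer. Applying~\eqref{eq:growth} at $\x_{t+1}$ and at $\x_t$ gives
\[
  \frac{\lambda}{2}\dist(\x_{t+1},\X_t^*)^2
  \le f_t(\x_{t+1})-f_t(\x_t^*)
  \le\frac{\lambda}{8}d_t^2
  \le\frac14\big(f_t(\x_t)-f_t(\x_t^*)\big).
\]
The second and fourth terms yield~\eqref{eq:V} as before. For $t\ge2$, the
first and third terms show that $\y=\Pi_{\X_{t-1}^*}[\x_t]$ satisfies
$\norm{\x_t-\y}\le\frac12d_{t-1}$. Hence
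\[
  d_t\le\norm{\x_t-\y}+\dist(\y,\X_t^*)\le\tfrac12d_{t-1}+m_t.
\]
This is~\eqref{eq:recursion}, from which \eqref{eq:P} and \eqref{eq:S} were
derived without strong convexity.
\end{proof}

\end{document}
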